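# Minimax Relative Error Regression for LTRC Data of Unknown Scale with *m* Corrupted Records Takes Exactly 2*m*+2 Kernel Sums

Claude

*Autonomous unpublished manuscript*

**Abstract**

The kernel estimator of the relative error regression function for left truncated and right censored (LTRC) data is a ratio of two weighted kernel sums. It has been proposed as an explicit alternative to robust M-estimators. We determine how many such sums are needed when the time scale is unknown and $m$ of the $n$ records, covariates included, may be replaced arbitrarily.

In the worst case, no ratio-type estimator built from $2m+1$ sums stays within a bounded factor of the target, whatever Borel functions of the lifetime are summed. With $2m+2$ sums, an estimator based on Gaussian quadrature attains the uniform rate $(\log n/n)^{2/(d+4)}+(m/n)^{2/(d+2)}$, which is minimax among all estimators. For an undersmoothing bandwidth $h$ with $m+\log n=o(\sqrt{nh^d})$, it also keeps the normal limit obtained from clean data.

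The positive results assume a known $m=o(n)$ and two bounded derivatives. They also assume known bounds on the inverse probability weights and on the ratio of the longest to the shortest observable time.

*Keywords:* asymptotic normality, Gaussian quadrature, kernel estimator, minimax rate, outliers, relative error, truncated-censored data.

## 1. Introduction

Lifetime studies often miss subjects who fail before they can be enrolled, and lose others before they fail. Let $Y>0$ be a lifetime with covariate $\mathbf X\in\mathbb R^d$, let $T\ge0$ be an entry time and let $W>0$ be a censoring time. Put $Z=\min(Y,W)$ and $\delta=\mathbb 1_{\{Y\le W\}}$. Under LTRC sampling, the record $(\mathbf X,Z,T,\delta)$ is available only if $T\le Z$. Park and Stefanski (1998) showed that the predictor with the smallest mean squared relative error is

$$r(\mathbf x)=\frac{\mathbb E[Y^{-1}\mid \mathbf X=\mathbf x]}{\mathbb E[Y^{-2}\mid \mathbf X=\mathbf x]}.$$

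Jones, Park, Shin, Vines, and Jeong (2008) studied kernel estimators of $r$ for complete data. Altendji, Demongeot, Laksaci, and Rachdi (2018) treated truncation, and Khardani and Slaoui (2019) treated censoring. Adjoudj, Bey, Guessoum, and Tatachak (2025), hereafter ABGT, combined the two mechanisms. For a ratio of two weighted kernel sums, they obtained the uniform rate $h^2+\sqrt{\log n/(nh^d)}$ and a normal limit.

ABGT motivate their estimator by two properties: it resists outliers and, unlike an M-estimator, it is explicit. Their simulations inflate some lifetimes, and negative powers do absorb such errors. However, one very short lifetime can dominate both sums. Their construction allows any function of $Z$ to be summed, so one may ask whether other functions, or a few more sums, would remove this weakness.

Corruption is well studied when the form of the estimator is unrestricted. We use the replacement model of Donoho and Huber (1983). For complete data and Lipschitz regression functions, Zhao and Wan (2023) showed that a kernel Huber estimator is uniformly minimax, up to logarithms, under corrupted responses. Li and Neykov (2026) obtained $L_2$ minimax rates when whole records are replaced.

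Counts of sums are known for exact recovery. A measure with $m+1$ atoms is determined by $2m+2$ moments, a fact going back to Prony (see Karlin and Studden 1966). Representing all samples of size $n$ takes $n$ continuous unweighted sums (Wagstaff, Fuchs, Engelcke, Posner, and Osborne 2019). Neither fact settles our question. We want only one functional, and only approximately, while the clean observations form an unknown measure with many atoms.

We show that the worst-case error passes in one step from unbounded to optimal. When the scale is unknown and covariates may be corrupted, $2m+1$ sums cannot give even the order of magnitude of $r(\mathbf x)$. This bound needs neither continuity nor equivariance. Under the assumptions of Section 4, one more sum gives the minimax rate and, for moderate $m$, exactly the limit law of ABGT.

Section 2 sets up the model and Section 3 constructs the estimator. Section 4 states the results, Section 5 gives a numerical example, and Section 6 contains the proofs.

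## 2. Model and notations

We assume that $(\mathbf X,Y)$, $T$ and $W$ are independent. Let $F,L,G,H$ be the distribution functions of $Y,T,W,Z$. We write $\bar F=1-F$, denote the endpoints of the support of $F$ by $a_F,b_F$, and do likewise for the other laws. Put $\mu=\mathbb P(T\le Z)$. The *clean sample* consists of $n$ independent records with law $\mathbf P=\mathbb P(\cdot\mid T\le Z)$, whose expectation is $\mathbf E$. Independence gives

$$\mathbf P(\mathbf X\in d\mathbf x,\,Z\in dz,\,\delta=1)=\mu^{-1}L(z)\bar G(z)\,\mathbb P(\mathbf X\in d\mathbf x,\,Y\in dz) \tag{1}$$

and $C(y):=\mathbf P(T\le y\le Z)=\mu^{-1}L(y)\bar F(y)\bar G(y)$ when $F$ and $G$ are continuous. With $v$ the density of $\mathbf X$, set

$$r_l(\mathbf x)=v(\mathbf x)\,\mathbb E[Y^{-l}\mid \mathbf X=\mathbf x],\qquad \Sigma_l(\mathbf x)=v(\mathbf x)\,\mathbb E\Big[\frac{Y^{-l}}{L(Y)\bar G(Y)}\,\Big|\,\mathbf X=\mathbf x\Big].$$

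Let $1\le m<n$. An *$m$-corruption* replaces at most $m$ records by arbitrary ones with $Z>0$ and $0\le T\le Z$. It may depend on the whole clean sample. For a kernel $K$ and a bandwidth $h$, put $K_i(\mathbf x)=K((\mathbf x-\mathbf X_i)/h)$.

**Definition 1.** A *weight rule* computes numbers $\omega_1,\dots,\omega_n$ from $(Z_j,T_j,\delta_j)_{j\le n}$ such that $\delta_i\le\omega_i\le\Lambda\delta_i$ for a constant $\Lambda$. A *$k$-sum estimator* has the form

$$g\Big(\sum_{i=1}^n\omega_iK_i(\mathbf x)\,\phi(Z_i)\Big), \tag{2}$$

where $\phi:(0,\infty)\to\mathbb R^k$ is Borel and $g:\mathbb R^k\to\mathbb R$ is of ratio type, meaning that $g(t\mathbf s)=g(\mathbf s)$ for all $t>0$. The weight rule and $\Lambda,\phi,g,h$ may be chosen according to $n,m,\mathbf x$, but before the data are seen.

An estimator is *equivariant* if multiplying all $Z_i$ and $T_i$ by $t>0$ multiplies the estimate by $t$.

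**Remark 1.** The ABGT estimator has $\phi(z)=(z^{-1},z^{-2})$, $g(\mathbf s)=s_1/s_2$ and $\omega_i=\delta_i/(L_n\bar G_n)(Z_i)$, where $L_n,G_n$ are product-limit estimators. For given $n$ these weights take finitely many values. They form a weight rule once infinite values are capped. Rules that delete uncensored records according to their ranks lie outside Definition 1.

## 3. Definition of the estimator

All quantities in this section are computed from the sample received, which may be corrupted. Fix $\Lambda>1$, $\eta\in(0,1)$ and an integer $q\ge2$, and put $p=q+2$.

With $R(y)=\#\{j:T_j\le y\le Z_j\}$, define

$$\Gamma_n(y)=\sum_{j=1}^n\Big[\frac{\mathbb 1_{\{T_j>y\}}}{R(T_j)+m}+\frac{(1-\delta_j)\mathbb 1_{\{Z_j<y\}}}{R(Z_j)+m}\Big],\qquad \omega_i=\delta_i\min\{e^{\Gamma_n(Z_i)},\Lambda\}.$$

This is a Nelson–Aalen version of the ABGT weights. The added $m$ guards against small risk sets, a difficulty handled differently by Lai and Ying (1991).

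Let $\tau$ be the measure with mass $\omega_iK_i(\mathbf x)$ at $1/Z_i$. We use only the $2m+2$ sums

$$s_l=\int u^l\,d\tau=\sum_{i=1}^n\omega_iK_i(\mathbf x)Z_i^{-l},\qquad l\in\{1,2,p,2p,\dots,2mp\}.$$

There is a unique positive measure $\tau_m$ on $(0,\infty)$, with at most $m$ atoms, such that

$$\int u^{jp}\,d\tau_m=s_{jp},\qquad j=1,\dots,2m. \tag{3}$$

If $\tau$ has at most $m$ atoms, take $\tau_m=\tau$. Otherwise, apply the $m$-point Gauss rule to $u^p\,d\tau$ in the variable $u^p$. This rule has positive nodes and weights and is exact up to degree $2m-1$ (Gautschi 2004, Section 1.4). Uniqueness follows from the Vandermonde determinant.

Now put

$$M(z)=\frac{s_1}{z}-\frac{s_2}{z^2}+\frac1{z^2}\int\frac{u^3}{u+z}\,d\tau_m,\qquad \hat z=\sup\Big\{z>0:M(z)\ge\eta\sup_{z'>0}M(z')\Big\},$$

and define

$$\hat r_n(\mathbf x)=\frac{\hat s_1}{\hat s_2},\qquad \hat s_l=s_l-\int\frac{u^{l+q}}{u^q+\hat z^{\,q}}\,d\tau_m. \tag{4}$$

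If $\tau=0$, set $\hat r_n(\mathbf x)=0$. Otherwise, Lemma 2 below shows that $M$ is bounded above by the mass of $\tau$. Since $M(z)\sim s_1/z$ at infinity, $0<\hat z<\infty$. The same lemma gives $\hat s_l>0$. Thus $\hat r_n$ is a well-defined, equivariant $(2m+2)$-sum estimator.

**Remark 2.** The $2m$ extra sums locate the very short lifetimes, and (4) subtracts their contribution from $s_1$ and $s_2$. The function $M(z)$ approximates $\int u/(u+z)\,d\tau$ and supplies the cutoff $\hat z$. Finding $\tau_m$ and $\hat z$ requires the roots of univariate polynomials, but no return to the data.

## 4. Main results

Let $\Omega_0$ be a compact set with nonempty interior, contained in a bounded open set $\Omega_1$. Fix $A\ge2$ and $\gamma\in(0,1)$ with $\gamma\le\operatorname{vol}(\Omega_1)\le1/\gamma$. The letter $c$ denotes positive constants that depend only on $A,\gamma,K,\Omega_0,\Omega_1,\Lambda,\eta$.

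### 4.1. Assumptions

**(A1)** The sequences $h=h_n$ and $m=m_n$ satisfy $h\to0$ and $m+\log n=o(nh^d)$.

**(A2)** $K$ is a Lipschitz, compactly supported density with $\int\mathbf uK(\mathbf u)\,d\mathbf u=0$.

**(A3)** $F,G,L$ are continuous on $(0,\infty)$. Moreover $a_H>0$, $b_F\le Aa_H$ and $\min\{L(a_H),\bar G(b_F),\bar F(b_L)\}\ge\gamma$.

**(A4)** On $\Omega_1$ we have $\gamma\le v\le1/\gamma$, and $a_H^lr_l$, $l=1,2$, are of class $C^2$ with second partial derivatives bounded by $1/\gamma$.

**(A5)** $\Lambda\ge3\gamma^{-2}$ and $\eta\le1/(8A)$ are fixed, and $2^q\ge n$.

Let $\mathcal P$ be the class of laws satisfying (A3) and (A4).

*Comments on the assumptions*

The support conditions in (A3) quantify those of ABGT, who assume $0=a_L<a_H$ and $b_L<b_H$, and who use $L(a_H)\bar G(b_H)>0$ in their proofs. The class $\mathcal P$ is invariant under a change of time unit. The tuning in (A5) uses $A$ and $\gamma$, but not the scale $a_H$.

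**Theorem 1.** *Assume (A2), and let $k\le2m+1$ and $B>1$. For every $k$-sum estimator at a point $\mathbf x$, there exist $\theta>0$ and a Borel set $\mathcal E\subset[\theta,2\theta]$ of positive Lebesgue measure with the following property. Any $n-m$ records whose uncensored lifetimes lie in $\mathcal E$ can be completed by $m$ records so that the estimate falls outside $[\theta/B,B\theta]$. If the estimator is equivariant, one can take $\theta=1$.*

The next result is also deterministic. It shows what one more sum achieves.

**Proposition 1.** *Let $a>0$, and let $I$ be a set of records with $a\le Z_i\le Aa$ and $\sum_{i\in I}\omega_iK_i(\mathbf x)>0$. Suppose that at most $m$ other records have $Z_i<a$. Put*

$$s_l^\circ=\sum_{i\in I}\omega_iK_i(\mathbf x)Z_i^{-l},\qquad \varepsilon=\frac{\sum_{i\notin I}\omega_iK_i(\mathbf x)}{\sum_{i\in I}\omega_iK_i(\mathbf x)}.$$

*If $\eta\le1/(8A)$ and $\varepsilon\le\eta/(8A)$, then*

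$$1-2^{-q}\le\hat s_l/s_l^\circ\le1+64A^4\eta^{-2}\varepsilon,\qquad l=1,2.$$

**Theorem 2.** *Assume (A1), (A2) and (A5). For all large $n$ and every law in $\mathcal P$, with probability at least $1-n^{-2}$, all $m$-corruptions simultaneously satisfy*

$$\sup_{\mathbf x\in\Omega_0}\Big|\frac{\hat r_n(\mathbf x)}{r(\mathbf x)}-1\Big|\le c\Big(h^2+\sqrt{\frac{\log n}{nh^d}}+\frac m{nh^d}\Big).$$

*In particular, this rate holds almost surely.*

**Theorem 3.** *Assume (A1)–(A5), $nh^{d+4}\to0$ and $m+\log n=o(\sqrt{nh^d})$. Let $\Sigma_2,\Sigma_3,\Sigma_4$ be continuous at $\mathbf x\in\Omega_0$. Under any sequence of $m$-corruptions,*

$$\sqrt{nh^d}\,\big(\hat r_n(\mathbf x)-r(\mathbf x)\big)\xrightarrow{\mathcal D}\mathcal N\big(0,\sigma^2(\mathbf x)\big),\qquad \sigma^2=\mu\,\frac{\Sigma_2-2r\Sigma_3+r^2\Sigma_4}{r_2^2}\int K^2 .$$

**Remark 3.** This is the variance in Theorem 2 of ABGT. Their bandwidth condition is printed as $nh^{d+4}\to\infty$, but their bias argument needs the limit $0$.

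**Theorem 4.** *Put $\psi_n=(\log n/n)^{2/(d+4)}+(m/n)^{2/(d+2)}$. For all large $n$ and every measurable estimator $\check r$, of any form, there are a law in $\mathcal P$ and a randomized $m$-corruption under which $\sup_{\Omega_0}|\check r/r-1|\ge c\psi_n$ with probability at least $c$.*

**Corollary 1.** *Assume (A2) and $m=o(n)$.*

*(i) Under (A5), the $(2m+2)$-sum estimator $\hat r_n$ with $h=\psi_n^{1/2}$ attains the minimax rate $\psi_n$ over $\mathcal P$.*

*(ii) Let $\check r$ be a $k$-sum estimator with $k\le2m+1$, and let $\mathbf x\in\Omega_0$ and $B>1$. Under some law in $\mathcal P$, almost every clean sample has an $m$-corruption for which $\check r(\mathbf x)/r(\mathbf x)\notin[1/B,B]$.*

**Remark 4.** Theorem 1 is a worst-case statement: the set $\mathcal E$ depends on the estimator and on $n$, and it may be small. Its proof alters covariates as well as lifetimes. It also relies on the scale being unknown, since a known $a_H$ would allow the two sums with $\phi(z)=(z^{-1},z^{-2})\mathbb 1_{\{z\ge a_H\}}$.

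## 5. Numerical example

The ABGT construction involves three sums, those of $1$, $Z^{-1}$ and $Z^{-2}$. For $t>1$, consider two windows, each containing a bulk of equal lifetimes and one outlier.

| Window | Bulk lifetime | Bulk weight | Outlying lifetime | Outlier weight |
|---|---|---|---|---|
| 1 | $1$ | $t^3$ | $t^{-2}$ | $1+t+t^2$ |
| 2 | $t^{-1}$ | $t+t^2+t^3$ | $t^{-3}$ | $1$ |

Their sums of $Z^{-l}$ differ by $(t^l-1)(t^l-t)(t^l-t^2)$, which vanishes for $l=0,1,2$. For $t=10$, both windows give the sums $1111$, $12100$ and $1111000$.

As $t\to\infty$, the outlier's share of the weight tends to zero in both windows, while the bulk lifetimes differ by the factor $t$. No function of the three sums can be close to both. By Proposition 1, the four-sum estimator (4) returns the bulk lifetime of each window with relative error $O(2^{-q}+1/t)$.

## 6. Auxiliary results and proofs

### 6.1. Proof of the lower bound on the number of sums

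The first lemma finds the pattern of Section 5 in any sequence of vectors in general position. The alternation of signs is classical. Colouring tuples by ratios of their minors is an idea used by Pór (2018), in work building on Bukh, Loh, and Nivasch (2017). We prove the form that we need directly.

**Lemma 1.** *Let $\mathbf w_1,\mathbf w_2,\dots$ lie in a space of dimension $\rho\ge1$, any $\rho$ of them being linearly independent. Let $M_0\ge1$. There exist $i_0<\dots<i_\rho$ and $\lambda_0,\dots,\lambda_\rho>0$ such that*

$$\sum_{j\text{ even}}\lambda_j\mathbf w_{i_j}=\sum_{j\text{ odd}}\lambda_j\mathbf w_{i_j} \tag{5}$$

*and $\lambda_j/\lambda_l\notin[1/M_0,M_0]$ whenever $l\ge j+2$. Here $\lambda_j$ is the absolute determinant of the selected vectors other than $\mathbf w_{i_j}$.*

*Proof.* Ramsey's theorem states that every finite colouring of the subsets of $\mathbb N$ of a given size is constant on the subsets of some infinite set. We may therefore assume that the determinants of all increasing $\rho$-tuples have the same sign. Let $D$ denote their absolute value, with argument positions numbered $0,\dots,\rho-1$. For $J=(i_0<\dots<i_\rho)$, put $\lambda_j(J)=D(J\setminus i_j)$. Cramer's rule gives (5).

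Split $[1/M_0,M_0]$ into finitely many intervals whose endpoints have ratio at most $1.01$. Colour $J$ by recording, for each pair $(j,l)$, which interval, if any, contains $\lambda_j(J)/\lambda_l(J)$. Pass to a monochromatic subsequence and renumber it. Suppose that for some $l\ge j+2$ the ratio always lies in one of the intervals.

Take two increasing $\rho$-tuples of even integers that differ only in position $j$. Insert the same odd integer in position $l$ of both. The resulting tuples have equal $\lambda_j$, so their values of $\lambda_l$ agree within a factor $1.01$. Hence, on even tuples, changing position $j$ changes $D$ by a factor of at most $1.01$.

Next take two increasing $\rho$-tuples of multiples of $4$ that differ only in position $j+1$. Insert in position $l$ of both the larger of their entries in position $l-1$, plus $2$. Deleting position $j$ now gives even tuples that differ only in position $j$. So the values of $\lambda_j$ agree within $1.01$, and those of $\lambda_l$ within $1.01^2$. Hence, on multiples of $4$, changing position $j+1$ changes $D$ by a factor of at most $1.01^2$.

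Finally, fix multiples of $4$ in all other positions, leaving room for four multiples $p_1<\dots<p_4$ in positions $j,j+1$. Let $D_{st}$ be the value of $D$ with $p_s,p_t$ in these positions. Passing through $D_{1t}$ shows that every $D_{st}$ is within a factor $1.01^3$ of $D_{14}$. The Plücker identity

$$D_{13}D_{24}=D_{12}D_{34}+D_{14}D_{23}$$

then gives $1.01^{12}\ge2$, which is false. □

*Proof of Theorem 1.* Call a Borel set *large* if its intersection with every half-line $(t,\infty)$ has positive Lebesgue measure. A finite union of sets that are not large is not large. Let $\mathcal V\subset\mathbb R^k$ be a subspace of minimal dimension $\rho$ such that $\phi^{-1}(\mathcal V)$ is large.

All values of $\theta$ below are taken greater than $B|g(0)|$, so a zero vector of sums gives a failure. If $\rho=0$, choose $\mathcal E\subset\phi^{-1}(0)$ and place the added covariates outside the kernel window. Assume from now on that $\rho\ge1$.

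*Step 1: choice of lifetimes.* We construct $\theta_i>B^2\theta_{i-1}$ and $y_i\in[\theta_i,2\theta_i]$ such that the vectors $\mathbf w_i=\phi(y_i)\in\mathcal V$ satisfy the hypothesis of Lemma 1 and

$$\mathcal E_i(\epsilon)=\{y\in[\theta_i,2\theta_i]:\phi(y)\in\mathcal V,\ \|\phi(y)-\mathbf w_i\|<\epsilon\}$$

has positive measure for every $\epsilon>0$.

At stage $i$, remove from $\phi^{-1}(\mathcal V)$ the preimages of all subspaces spanned by at most $\rho-1$ earlier vectors, including the zero subspace. By minimality, the remainder is large. It therefore meets some sufficiently distant interval $[\theta_i,2\theta_i]$ in a set $\mathcal S$ of positive measure. The image under $\phi$ of Lebesgue measure on $\mathcal S$ is carried by its support. Choose $y_i\in\mathcal S$ with $\phi(y_i)$ in this support.

*Step 2: a stable relation.* Apply Lemma 1 with $M_0=n\Lambda$, and relabel the selected indices as $0,\dots,\rho$. Since $\rho\le2m+1$, each side of (5) has at most $m+1$ terms. Let $e$ and $o$ be the even and odd indices with the largest coefficients. Each of these coefficients exceeds every other one on its side by a factor greater than $n\Lambda$.

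Determinants are continuous, so their signs and these strict inequalities persist under small perturbations in $\mathcal V$. Thus there is $\epsilon>0$ such that, for all $\mathbf w,\mathbf w'\in\mathcal V$ within $\epsilon$ of $\mathbf w_e,\mathbf w_o$ respectively,

$$\mathbf w+\sum_{j\text{ even},\,j\ne e}t_j\mathbf w_j=t\Big(\mathbf w'+\sum_{j\text{ odd},\,j\ne o}t_j\mathbf w_j\Big) \tag{6}$$

for some $t>0$ and $0<t_j<1/(n\Lambda)$.

*Step 3: the added records.* Suppose that neither $(\theta_e,\mathcal E_e(\epsilon))$ nor $(\theta_o,\mathcal E_o(\epsilon))$ has the required property. For each, choose $n-m$ records, with uncensored lifetimes in that set, that cannot be completed to give a failure.

To the first collection add $(Z,T,\delta)=(y_j,0,1)$ for each even $j\ne e$. Bring the size up to $n$ with records whose covariates lie outside the window. The weights $\omega_i$ are now fixed, because they do not depend on covariates.

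Let $\bar\omega\le n\Lambda\|K\|_\infty$ be the total of $\omega_iK_i(\mathbf x)$ over the original records. We have $\bar\omega>0$, since otherwise some completion would give zero sums. By convexity, these records contribute $\bar\omega\mathbf w$ to the sum in (2), where $\mathbf w\in\mathcal V$ is within $\epsilon$ of $\mathbf w_e$. Treat the second collection likewise with the odd indices, obtaining $\bar\omega'$ and $\mathbf w'$.

The kernel takes every value in $[0,\|K\|_\infty]$, and the added records have $\omega_i\ge1$. We can therefore choose the covariate attached to $y_j$ so that $\omega_iK_i(\mathbf x)$ equals $t_j\bar\omega$ for even $j$ and $t_j\bar\omega'$ for odd $j$.

By (6), the two vectors of sums are positive multiples of each other, so the two estimates coincide. But the estimates lie in the disjoint intervals $[\theta_e/B,B\theta_e]$ and $[\theta_o/B,B\theta_o]$, a contradiction.

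For an equivariant estimator, divide all times by $\theta$. □

### 6.2. Proofs for the quadrature step

The upper inequality in the next lemma is a classical property of Gauss rules (see Golub and Meurant 2010). The lower one places the zeros of a polynomial at the outliers, as in the analysis of conjugate gradients by Axelsson and Lindskog (1986).

**Lemma 2.** *Let $\chi(u)=u^{l+j}/(u^j+z^j)$, where $z>0$ and $l,j\ge1$ are integers with $l+j\le p$. If $\tau$ has at most $m$ atoms in $(\beta,\infty)$, then*

$$\int_{u>\beta}\chi\,d\tau\le\int\chi\,d\tau_m\le\int\chi\,d\tau. \tag{7}$$

*Proof.* Write $\xi=u^p$. We first prove (7) for $\chi_t=\xi/(\xi+t)$, where $t>0$. Let $Q$ be a polynomial of degree at most $m$ with $Q(-t)=1$. Then $\chi_t\,(1-Q(\xi)^2)$ is a linear combination of $\xi,\dots,\xi^{2m}$. By (3),

$$\int\chi_t\,d\tau-\int\chi_t\,d\tau_m=\int\chi_tQ^2\,d\tau-\int\chi_tQ^2\,d\tau_m .$$

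Choosing $Q$ to vanish at the atoms of $\tau_m$ shows that this difference is nonnegative. Now choose $Q(\xi)=\prod_i(\xi_i-\xi)/(\xi_i+t)$, where the $\xi_i$ are the $p$th powers of the atoms of $\tau$ above $\beta$. Since $|Q|\le1$ on $[0,\beta^p]$, the difference is at most $\int_{u\le\beta}\chi_t\,d\tau$.

For the given $\chi$, the function $f(\xi)=\chi(\xi^{1/p})$ is holomorphic off $(-\infty,0]$ and positive on $(0,\infty)$. If $\arg\xi=p\alpha\in(0,\pi)$, then $\arg(u^j+z^j)\in(0,j\alpha)$. Hence $\arg f(\xi)\in(l\alpha,(l+j)\alpha)$, and $f$ preserves the upper half-plane.

Every such function has the form $f(\xi)=b_0+b_1\xi+\int\xi/(\xi+t)\,\nu(dt)$, with $\nu$ a positive measure on $(0,\infty)$ (Schilling, Song, and Vondraček 2012, Theorem 6.2). Here $b_0=f(0+)=0$ and $b_1=\lim_{\xi\to\infty}f(\xi)/\xi=0$. Integrating the inequalities for $\chi_t$ against $\nu$ proves (7). □

*Proof of Proposition 1.* Rescale so that $a=1$ and the records in $I$ have total mass $1$. Their atoms lie in $[1/A,1]$, and Lemma 2 applies with $\beta=1$. We use the identity

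$$\frac u{u+z}=\frac uz-\frac{u^2}{z^2}+\frac{u^3}{z^2(u+z)}.$$

Together with Lemma 2 for $(l,j)=(2,1)$, it gives

$$\int_{u\le1}\frac u{u+z}\Big(1-\frac{u^2}{z^2}\Big)d\tau\le M(z)\le\int\frac u{u+z}\,d\tau\le\min\Big\{2,\frac1z+\varepsilon\Big\}.$$

In particular,

$$M(2)\ge\frac3{4(1+2A)}\ge\frac1{4A}\ge\eta\sup M,$$

so $\hat z\ge2$. Conversely, $M(z)\ge\eta\sup M$ implies $1/z+\varepsilon\ge\eta/(4A)$, so $\hat z\le8A/\eta$.

For $l=1,2$, put $f_l(u)=u^l/(1+(u/\hat z)^q)$. Since $q\ge l$, we have $f_l\le\hat z^{\,l}$. Lemma 2 with $j=q$ yields

$$(1-2^{-q})s_l^\circ\le\int f_l\,d\tau\le\hat s_l\le\int_{u\le1}u^l\,d\tau+\int_{u>1}f_l\,d\tau\le s_l^\circ+\varepsilon\hat z^{\,l}.$$

The result follows because $s_l^\circ\ge A^{-l}$. □

### 6.3. Proofs for consistency results

By equivariance, we take $a_H=1$ here and in Section 6.4. Unless stated otherwise, records now belong to the clean sample. Its risk function is $R^\circ$, and its $Z_i$ are almost surely distinct.

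Call the entry times $T_j>1$ and the censored times $Z_j$ *event times*. An event time is *counted at* $y\in[1,b_F)$ if it is an entry time above $y$ or a censored time below $y$. With sums over the times $s$ counted at $y$, put

$$\Gamma(y)=-\log\big(L(y)\bar G(y)\big),\qquad \Gamma_n^\circ(y)=\sum_s\frac1{R^\circ(s)},\qquad \tilde\Gamma_n(y)=\sum_s\frac1{nC(s)}=\frac1n\sum_{j=1}^n\zeta_j(y),$$

where $\zeta_j(y)$ collects the terms $1/C(s)$ that come from record $j$.

Assumption (A3) gives $\mu\ge\gamma$ and $\gamma^2\bar F\le C\le\bar F/\gamma$ on $[1,b_F)$. It also gives $\bar F(s)\ge\gamma\bar F(y)$ whenever $s$ is counted at $y$. Under $\mathbf P$, entry times and censored times have the sub-distributions $C\,dL/L$ and $C\,dG/\bar G$. Consequently,

$$\mathbf E\zeta_j(y)=\Gamma(y)\le2\log(1/\gamma),\qquad 0\le\zeta_j(y)\le c/\bar F(y). \tag{8}$$

Call record $i$ *regular* if $\delta_i=1$ and $n\bar F(Z_i)\ge c_1\log n$, where $c_1$ is a large constant. Put $\Delta_i=|\Gamma_n^\circ(Z_i)-\Gamma(Z_i)|$ for regular records and $\Delta_i=0$ otherwise.

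**Lemma 3.** *Assume (A3) and (A5). For large $n$, the following hold with probability at least $1-n^{-2}/2$.*

*(i) For every set $J$ of records, $\sum_{i\in J}\Delta_i\le c\sqrt{|J|\log n}$.*

*(ii) For every $m$-corruption there is $\Gamma^*\in[0,1]$ such that the weights of the corrupted sample satisfy*

$$\sum_{i\in J}\big|\omega_i-e^{\Gamma^*+\Gamma(Z_i)}\big|\le c\Big(m+\log n+\sum_{i\in J}\Delta_i\Big)$$

*for every set $J$ of unaltered uncensored records.*

*Proof.* Put $n_i=\#\{j:Z_j\ge Z_i\}$. Condition on one record at a time, apply Bernstein's inequality to the others, and take a union bound. With the stated probability, all event times $s$ and all uncensored records $i$ satisfy

$$|R^\circ(s)-nC(s)|\le c\Big(\sqrt{n\bar F(s)\log n}+\log n\Big),\qquad n_i\le c\big(n\bar F(Z_i)+\log n\big),$$

$$|\tilde\Gamma_n(Z_i)-\Gamma(Z_i)|\le c\Big(\sqrt{\frac{\log n}{n\bar F(Z_i)}}+\frac{\log n}{n\bar F(Z_i)}\Big),$$

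and at least $\gamma^3n/2$ records have $T_j\le1$ and $Z_j\ge b_L$. The third inequality uses (8) and $\zeta_i(Z_i)=0$. We work on this event.

(i) Let record $i$ be regular, so that $\tilde\Gamma_n(Z_i)\le c$. If $c_1$ is large enough, every $s$ counted at $Z_i$ satisfies

$$\Big|\frac{nC(s)}{R^\circ(s)}-1\Big|\le c\sqrt{\frac{\log n}{n\bar F(Z_i)}}.$$

It follows that

$$\Gamma_n^\circ(Z_i)\le c,\qquad \Delta_i\le c\sqrt{\frac{\log n}{n\bar F(Z_i)}}\le c\sqrt{\frac{\log n}{n_i}}. \tag{9}$$

The $n_i$ are distinct positive integers, so summing over $J$ proves (i).

(ii) We have $R^\circ(s)\ge\gamma^3n/2$ for $1\le s\le b_L$, and $R^\circ(s)=\#\{i:Z_i\ge s\}$ for $s\ge b_L$. Hence

$$\#\{i:Z_i\ge s\}\le cR^\circ(s)\quad\text{for all }s\ge1, \tag{10}$$

and each clean event time $s$ is counted at no more than $cR^\circ(s)$ of the $Z_i$. The corrupted risk function satisfies $R^\circ\le R+m\le R^\circ+2m$.

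Let $\Gamma^*$ be the contribution of the inserted records to $\Gamma_n(1)$. No record has both $T>1$ and $Z<1$, so $0\le\Gamma^*\le m/(m+1)$. The difference $\Gamma_n(Z_i)-\Gamma^*-\Gamma_n^\circ(Z_i)$ has three parts, whose absolute values we sum over the regular $i$.

- Inserted records give at most $2m$ terms, each bounded by $\mathbb 1_{\{s\le Z_i\}}/(R(s)+m)$ for some $s\ge1$. By (10), their total is at most $cm$.
- Deleted records give at most $2m$ terms $1/R^\circ(s)$, each counted at most $cR^\circ(s)$ times. Their total is at most $cm$.
- A retained event time $s$ gives at most $2m/R^\circ(s)^2$ each time it is counted, hence at most $cm/R^\circ(s)$ in all. If it is counted at some regular $Z_i$, it is counted at the smallest or the largest one. By (9), the total is at most $cm$.

Finally, $t\mapsto\min(e^t,\Lambda)$ is $\Lambda$-Lipschitz, and $e^{\Gamma^*+\Gamma(Z_i)}\le e\gamma^{-2}\le\Lambda$. This handles the regular records in $J$. The bound on $n_i$, applied to the smallest nonregular uncensored $Z_i$, shows that there are at most $c\log n$ others. Each contributes at most $\Lambda$. □

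*Proof of Theorem 2.* For the clean sample, define

$$\tilde s_l(\mathbf x)=\sum_{i=1}^n\delta_ie^{\Gamma(Z_i)}K_i(\mathbf x)Z_i^{-l},\qquad J_{\mathbf x}=\{i:K_i(\mathbf x)>0\},\qquad S(\mathbf x)=\sum_{i\in J_{\mathbf x}}\Delta_i .$$

By (1), (A2), (A4) and Taylor's formula, $\mathbf E\tilde s_l=nh^d\{r_l/\mu+O(h^2)\}$. The summands are bounded by $c$ and have variance at most $ch^d$.

As in Proposition 1 of ABGT, apply Bernstein's inequality on a grid, here of mesh $h/n$, and use the Lipschitz property of $K$ between grid points. Apply the same inequality to the numbers of covariates in $O(h^{-d})$ balls of radius $ch$, chosen so that each window lies in one of them. With probability at least $1-n^{-2}/2$, uniformly on $\Omega_0$,

$$\Big|\frac{\tilde s_l}{nh^d}-\frac{r_l}\mu\Big|\le c\Big(h^2+\sqrt{\frac{\log n}{nh^d}}\Big),\qquad |J_{\mathbf x}|\le cnh^d. \tag{11}$$

Suppose that (11) and the conclusions of Lemma 3 hold, and fix any $m$-corruption. Let $I$ be the set of unaltered uncensored records, with $s_l^\circ$ as in Proposition 1. Lemma 3 gives

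$$|s_l^\circ-e^{\Gamma^*}\tilde s_l|\le c\big(m+\log n+S(\mathbf x)\big),\qquad S(\mathbf x)\le c\sqrt{nh^d\log n}.$$

Since $r_l\ge\gamma A^{-2}$, (A1) implies that $s_l^\circ$ is of exact order $nh^d$. The total weight of $I$ is at least $s_1^\circ$, and that of the other records is at most $m\Lambda\|K\|_\infty$. For large $n$, Proposition 1 therefore applies with $a=1$ and $\varepsilon\le cm/(nh^d)$.

The factor $e^{\Gamma^*}$ cancels in the ratio, and $2^{-q}\le1/n$. Thus

$$\Big|\hat r_n(\mathbf x)-\frac{\tilde s_1(\mathbf x)}{\tilde s_2(\mathbf x)}\Big|\le c\,\frac{m+\log n+S(\mathbf x)}{nh^d}. \tag{12}$$

Combining (11), (12) and $r\ge1$ proves the bound. The almost sure statement follows from the Borel–Cantelli lemma. □

### 6.4. Proofs for asymptotic normality

The risk sets become small near $b_F$, so we control the error of the weights on average.

**Lemma 4.** *Under (A1)–(A4), $\mathbf ES(\mathbf x)=o(\sqrt{nh^d})$ for each $\mathbf x\in\Omega_0$.*

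*Proof.* Put $V(y)=1+\int_1^ydG/\bar F$. Condition on an uncensored record $i$ with $Z_i=y$. The sub-distributions of the event times give $\mathbf E\zeta_j(y)^2\le cV(y)$ for $j\ne i$. Hence the conditional mean of $|\tilde\Gamma_n(y)-\Gamma(y)|$ is at most $c\sqrt{V(y)/n}$.

Condition also on a record $j\ne i$ with event time $s$. Then $R^\circ(s)$ equals $1$ or $2$ plus a binomial variable with parameters $n-2$ and $C(s)$. Conditionally,

$$\mathbf E\big(R^\circ(s)-nC(s)\big)^2\le nC(s)+4,\qquad \mathbf E R^\circ(s)^{-2}\le\frac2{n(n-1)C(s)^2}.$$

If $nC(s)\ge1$, the Cauchy–Schwarz inequality gives

$$\mathbf E\Big|\frac{nC(s)}{R^\circ(s)}-1\Big|\le\frac c{\sqrt{nC(s)}}.$$

If $nC(s)<1$, the same bound holds because $R^\circ(s)\ge1$. Integrating over record $j$ and summing over $j$ bounds the conditional mean of $|\Gamma_n^\circ(y)-\tilde\Gamma_n(y)|$ by

$$\frac c{\sqrt n}\Big(1+\int_1^y\frac{dG}{\sqrt{\bar F}}\Big)\le c\sqrt{\frac{V(y)}n}.$$

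Since $\mathbf P(K_1(\mathbf x)>0)\le ch^d$, another use of Cauchy–Schwarz gives

$$\mathbf ES(\mathbf x)\le c\sqrt{nh^d}\,\Big(\mathbf E\big[\delta_1V(Z_1)\mathbb 1_{\{K_1(\mathbf x)>0\}}\big]\Big)^{1/2}.$$

By (1) and Fubini's theorem, $\mathbf E[\delta_1V(Z_1)]\le\mathbb EV(Y)/\mu\le2/\mu$. The last expectation in the display integrates this variable over an event of vanishing probability, so it tends to zero. □

*Proof of Theorem 3.* By (12) and Lemma 4, $\sqrt{nh^d}\,(\hat r_n-\tilde s_1/\tilde s_2)\to0$ in probability at $\mathbf x$.

The variable $\tilde s_1-r(\mathbf x)\tilde s_2$ is a sum of independent, uniformly bounded terms. Its mean is $O(nh^{d+2})=o(\sqrt{nh^d})$. By (1) and the continuity of the $\Sigma_l$, its variance divided by $nh^d$ converges to

$$\mu^{-1}\big(\Sigma_2-2r\Sigma_3+r^2\Sigma_4\big)(\mathbf x)\int K^2 .$$

Lindeberg's condition holds because $nh^d\to\infty$. Since $\tilde s_2/(nh^d)\to r_2(\mathbf x)/\mu$ in probability, Slutsky's lemma completes the proof. □

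### 6.5. Proofs for minimax optimality

*Proof of Theorem 4.* We combine the bump construction of Stone (1982) with a coupling of the kind used by Zhao and Wan (2023).

Let $\mathbf X$ be uniform on $\Omega_1$, let $T=0$ and let $W$ be uniform on $[3,4]$. Given $\mathbf X=\mathbf x$, let $Y$ have density $1+f(\mathbf x)$ on $[1,3/2]$ and $1-f(\mathbf x)$ on $(3/2,2]$, where $|f|\le1/2$. Then $r(\mathbf x)\in[1,2]$ is a nonconstant fractional linear function of $f(\mathbf x)$, with derivative bounded away from zero.

Let $b$ be a smooth, compactly supported function with $b(0)=1$. Consider $f_0=0$ and $f_j(\mathbf x)=c_0t^2b((\mathbf x-\mathbf x_j)/t)$, $j=1,\dots,N$, with disjoint supports in $\Omega_0$ and $N\asymp t^{-d}$. For small $c_0$ and $t$, these laws belong to $\mathcal P$. Their regression functions are separated by $ct^2$ in the uniform norm.

First take $t=(\log n/n)^{1/(d+4)}$. The Kullback–Leibler divergence of each sample law from that under $f_0$ is $O(c_0^2nt^{d+4})$, which is at most $(\log N)/10$ for small $c_0$. Under this condition, every test among the $N+1$ laws has maximal error probability bounded away from zero (Tsybakov 2009, Theorem 2.5). This gives the first term of $\psi_n$, without any corruption.

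Next take $t=c_2(m/n)^{1/(d+2)}$. The laws of one record under $f_0$ and $f_1$ are at total variation distance $O(t^{d+2})$. For small $c_2$, the two samples can be coupled so that the expected number of differing records is at most $m/2$. With probability at least $1/2$, the second sample is then an $m$-corruption of the first. Hence, under one of the two laws, the error is at least $ct^2$ with probability at least $1/4$.

The larger of the two terms is at least $\psi_n/2$. □

*Proof of Corollary 1.* With $h=\psi_n^{1/2}$, assumption (A1) holds and each term in Theorem 2 is at most $\psi_n$. Together with Theorem 4, this proves (i).

For (ii), apply Theorem 1 with $2B$ in place of $B$. Let $\mathbf X$, $Y$ and $W$ be independent and uniform on $\Omega_1$, $\mathcal E$ and $[3\theta,4\theta]$, and let $T=0$. This law belongs to $\mathcal P$ and has $r(\mathbf x)\in[\theta,2\theta]$. Replace the last $m$ records by those supplied by Theorem 1. □

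## 7. Conclusion

When the time scale is unknown and whole records may be replaced, each corrupted record costs exactly two additional kernel sums. Over the class $\mathcal P$, fewer than $2m+2$ sums cannot guarantee the order of magnitude of the regression function. For $m=o(n)$, exactly $2m+2$ sums already give the best rate available to any estimator. Under the conditions of Theorem 3, the protection leaves the asymptotic variance unchanged.

These results concern exact arithmetic. The estimator uses high powers of the lifetimes, and we have not studied its numerical conditioning.
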